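# Learning from an Underreported Exposure: The Limits of Polynomial Propensity Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Subjects often fail to report sensitive exposures, and validation data that would reveal how often are rarely available. Adams, Ji, Wang and Saria showed that a logistic model for the true exposure identifies the underreporting rate from a single report. They noted that polynomial basis expansions preserve this property but may require regularization. We determine what such expansions cost. We assume a fixed number of covariates with a density bounded below on a cube, a logit link, an exposure log-odds that is not nearly constant, and outcome log-odds from the same class in each exposure group. Suppose the coefficients of degree $j$ have weight $j^{\gamma j}$ in a fixed norm constraint. For $\gamma>1$, the minimax error for both the underreporting rate and the risk difference is $n^{-(1-1/\gamma)/2+o(1)}$. For $0<\gamma\le1$, it is $\exp\{-\Theta((\log n/\log\log n)^\gamma)\}$. For $\gamma=0$, neither quantity is identifiable. With bounded polynomials of degree $k$, uniformly consistent estimation is possible if and only if $k=o(\log n)$. A constrained full likelihood estimator attains all of the upper bounds. The main tool is a stable form of the theorems of Picard and Landau on omitted values.

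## 1. Introduction

Observational studies of drug use and other sensitive behaviors usually rely on what subjects choose to report. When exposed subjects report being unexposed, estimates of the effect of the exposure are biased. The bias can be removed if the underreporting rate is known or a second measurement is available. Otherwise the rate has to be learned from modeling assumptions.

Adams et al. (2019) showed that one familiar assumption suffices. If the true exposure follows a logistic regression on informative continuous covariates, then a single error-prone report identifies both the underreporting rate and the outcome distribution. An analyst who doubts that the log-odds is linear will want to add polynomial terms, as Sólymos and Lele (2016) recommend for the same problem in ecology. Adams et al. observe that identifiability survives this step, and that regularization may be needed to control the variance. This leaves open how many terms can be added, which regularization works, and what accuracy remains.

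Our main contribution is to answer these questions with matching lower and upper bounds. We work with a fixed number of continuous covariates on a cube and the logit link. The exposure log-odds must have a slope of at least a fixed size somewhere. It lies in one of the classes below, as does the outcome log-odds in each exposure group (Section 3). A *penalized expansion* is a power series in a fixed weighted $\ell_1$ ball, where coefficients of degree $j$ have weight $\rho_j^{\,j}$ and $\rho_j$ is nondecreasing. The results hold for both the underreporting rate and the risk difference (Section 5).

| Class of log-odds | Minimax mean absolute error |
|---|---|
| Penalized, $\rho_j$ bounded (such as a lasso constraint) | Not identifiable |
| Penalized, $\rho_j\to\infty$ | Tends to zero, but never at rate $n^{-1/2}$ |
| Penalized, $\rho_j\asymp j^\gamma$, $0<\gamma\le1$ | $\exp\{-\Theta((\log n/\log\log n)^\gamma)\}$ |
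| Penalized, $\rho_j\asymp j^\gamma$, $\gamma>1$ | $n^{-(1-1/\gamma)/2+o(1)}$ |
| Bounded polynomials of degree $k$ | Tends to zero iff $k=o(\log n)$; at most $n^{-1/2+o(1)}$ iff $k=o(\log n/\log\log n)$ |
| Gaussian kernel ball of large fixed radius | $n^{-1/2+(1+o(1))\log\log\log n/\log\log n}$ |

In each of these cases in which the error tends to zero, the distribution of the *observed* data can be learned at rate $n^{-1/2}$ up to logarithmic factors. The losses in the table therefore come from correcting for underreporting, and they separate models that look interchangeable. For example, the kernel $e^{x\cdot x'}$ differs from the Gaussian kernel only by normalization, yet it admits no polynomial rate (Corollary 1).

The results rest on a connection with complex analysis (Section 4). Identifiability is a consequence of Picard's theorem, and the rates follow from a version of Landau's theorem that tolerates statistical error.

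## 2. Background

This section recalls why a single report can be informative and states the classical results that we use.

### 2.1 Identification from a single report

Let $\sigma(t)=1/(1+e^{-t})$. Suppose a subject with covariates $x$ is exposed with probability $\sigma(f(x))$ and conceals an exposure with probability $\tau$. The reports then reveal only the product $(1-\tau)\sigma(f)$. Theorem 1 of Adams et al. (2019) shows that the two factors can be separated if no propensity in the model is a proper multiple of another. Multiplying a propensity by $1-\delta$ changes its log-odds from $f$ to $T_\delta(f)$, where

$$T_\delta(t)=t+\log(1-\delta)-\log(1+\delta e^t).\tag{1}$$

Identification thus asks whether $f$ and $T_\delta(f)$ can both belong to the model. Estimation asks how close $T_\delta(f)$ can come to the model.

### 2.2 Classical tools

**Omitted values:** Picard's theorem says that an entire function omitting two values is constant. We also use Landau's theorem in the form of Hempel (1979). If $H$ is holomorphic on $|z|<r$ and omits $0$ and $-1$, then

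$$r\,|H'(0)/H(0)|\le 2\big(\,|\log|H(0)||+4.38\,\big).\tag{2}$$

**Polynomial inequalities:** See DeVore and Lorentz (1993) for the following facts.

- A polynomial $p$ of degree at most $D\ge1$ on $K=[-1,1]^d$ satisfies $\|p\|_{C^2(K)}\le C_dD^{d+4}\|p\|_{L^2(K)}$ (Markov and Nikolskii).
- A univariate polynomial of degree $k$ bounded by $B$ on $[0,1]$ is bounded by $B(4|z|+3)^k$ on $\mathbb C$ (Bernstein).
- A function that is holomorphic and bounded near an interval has polynomial approximants that converge geometrically on the interval, together with their derivatives. The constants depend only on the neighborhood, the bound and the order of the derivative (Bernstein).

**Two-point bound:** Suppose two parameter values give sample distributions with Kullback–Leibler divergence at most one. Then every estimator has worst-case mean absolute error at least a universal constant times the difference of their targets (Tsybakov, 2009, Chapter 2).

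## 3. Model

The covariates $X$ take values in $K=[-1,1]^d$ and have a fixed density bounded below by a positive constant. The true exposure $A$ and the outcome $Y$ are binary, with

$$p(A=1\mid x)=\sigma(f(x)),\qquad p(Y=1\mid a,x)=m_a(x)=\sigma(g_a(x)).$$

As in Adams et al. (2019), the report $\tilde A$ is independent of $(X,Y)$ given $A$, there are no false positives, and $p(\tilde A=0\mid A=1)=\tau$. We observe $n$ independent copies of $(X,\tilde A,Y)$. The law of $(\tilde A,Y)$ given $X$ determines, and is determined by, the three functions

$$q=(1-\tau)\sigma(f),\qquad m_1,\qquad m=\sigma(f)m_1+(1-\sigma(f))m_0 .$$

The risk difference is

$$RD=E[m_1(X)-m_0(X)]=E\left[\frac{m_1(X)-m(X)}{1-q(X)/(1-\tau)}\right].\tag{3}$$

Fix $B\ge2$. We consider three classes of log-odds, indexing monomials by multi-indices $\nu$.

**Penalized expansions:** Given $1=\rho_0=\rho_1\le\rho_2\le\cdots$, let

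$$\mathcal F_\rho=\Big\{\sum_\nu\phi_\nu x^\nu:\ \sum_\nu\rho_{|\nu|}^{|\nu|}\,|\phi_\nu|\le B\Big\}.$$

**Bounded degree:** Let $\mathcal D_k$ be the polynomials of total degree at most $k$ that are bounded by $B$ on $K$.

**Gaussian kernel:** Let

$$\mathcal G=\Big\{b+e^{-|x|^2/2}\sum_\nu a_\nu x^\nu:\ |b|+\Big(\sum_\nu \nu!\,a_\nu^2\Big)^{1/2}\le B\Big\}.$$

This is an intercept plus an element of the reproducing kernel Hilbert space (RKHS) of $e^{-|x-x'|^2/2}$ (Steinwart et al., 2006). By Cauchy–Schwarz, its members are bounded by $B$ on $\mathbb R^d$ and by $B\exp(\sum_i|z_i|^2)$ on $\mathbb C^d$.

Fix $0<\bar\tau<1$ and $0<s\le1/2$. For a class $\mathcal F$, the parameter set $\mathcal P$ consists of all $(\tau,f,g_0,g_1)$ with

$$\tau\in[0,\bar\tau],\qquad f,g_0,g_1\in\mathcal F,\qquad \max_{x\in K}\max_i|\partial_if(x)|\ge s .$$

The last condition is a quantitative form of $A\not\perp X$. For a target $\psi\in\{\tau,RD\}$, the minimax error is

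$$\mathcal R_n=\inf_{\hat\psi}\sup_{\mathcal P}E|\hat\psi-\psi| .$$

Every statement about $\mathcal R_n$ holds for both targets.

For upper bounds we use the *constrained full likelihood estimator*. This is any measurable choice of a point in $\mathcal P$ whose log-likelihood $\sum_i\log p(y_i,\tilde a_i\mid x_i)$ is within one of the supremum. It estimates $RD$ by the sample mean of $\hat m_1-\hat m_0$, so it does not use the covariate density. The lower bounds hold even when that density is known.

Throughout, we write

$$\ell=\log n,\qquad N=\ell/\log\ell .$$

Constants $c,C>0$ may change from line to line. They may depend on $d,B,s,\bar\tau$, the covariate density and the sequence $\rho$, but not on $n$, $k$ or the radii chosen below.

## 4. Identifiability

We first show that all entire log-odds identify $\tau$. We then construct models that are nearly indistinguishable, and prove a limit on how close such models can be.

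### 4.1 Entire log-odds

**Proposition 1.** *Let $f_1,f_2$ extend to entire functions on $\mathbb C^d$, with $f_1$ nonconstant, and let $\tau_1,\tau_2<1$. If $(1-\tau_1)\sigma(f_1)=(1-\tau_2)\sigma(f_2)$ on $K$, then $\tau_1=\tau_2$.*

*Proof.* Put $\alpha=(1-\tau_1)/(1-\tau_2)$. The identity $1+e^{-f_1}=\alpha(1+e^{-f_2})$ extends from $K$ to $\mathbb C^d$. Hence $e^{-f_1}$ omits both $0$ and $\alpha-1$. If $\alpha\ne1$, Picard's theorem makes it constant on every complex line, a contradiction. ∎

This argument says nothing when the two sides agree only up to sampling error. The next two results address that case.

### 4.2 Nearly indistinguishable models

Start from $\tau=\bar\tau/2$, a bounded log-odds $f_0$, and the constants $g_0=0$ and $g_1=1$. For $0<\delta\le\bar\tau/2$, put $t=\delta e^{f_0}$ and define a *twin* model by

$$1-\tau^*=\frac{1-\tau}{1-\delta},\qquad f^*=f_0+\log(1-\delta)+\chi_1(t),\qquad g_0^*=\chi_2(t),\qquad g_1^*=1,$$

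where

$$\chi_1(t)=-\log(1+t),\qquad \chi_2(t)=\log\frac{1+2\sigma(1)t}{1+2\sigma(-1)t}.$$

Direct substitution gives

$$\sigma(f^*)=(1-\delta)\sigma(f_0),\qquad 1-\sigma(f^*)=(1+t)(1-\sigma(f_0)),\qquad m_1-m_0^*=\frac{m_1-m_0}{1+t}.$$

So $q$, $m_1$ and $m_1-m=(1-\sigma(f))(m_1-m_0)$ are unchanged. The twin has the same observed law, while $\tau$ and $RD$ each move by at least $c\delta$. Both $\chi_i$ are holomorphic on $|t|\le1/4$, where $|\chi_i(t)|\le C|t|$.

Now suppose that replacing $f^*$ and $g_0^*$ by uniform approximations on $K$ gives a point of $\mathcal P$, and that the approximation error is a small enough constant times $n^{-1/2}$. All four cell probabilities of $(\tilde A,Y)$ are bounded below. The divergence between the sample laws is therefore at most one, and $RD$ changes by $O(n^{-1/2})$. If the starting model is also in $\mathcal P$, the two-point bound gives

$$\mathcal R_n+n^{-1/2}\ge c\delta.\tag{4}$$

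**Proposition 2.** *Let $k\ge1$, and let $\mathcal F$ contain all polynomials of degree at most $k$ in $\mathcal F_\rho$. Then for every $r\ge2$,*

$$\mathcal R_n+n^{-1/2}\ \ge\ c\,e^{-r}\min\Big\{1,\ \Big(\frac r{2\rho_k}\Big)^k,\ \frac{r^k}{\sqrt n}\Big\}.$$

*If $\rho$ is bounded, neither $\tau$ nor $RD$ is identifiable when $\mathcal F=\mathcal F_\rho$.*

*Proof.* Take $f_0(x)=x_1$. Let $\delta$ be $\kappa e^{-r}$ times the displayed minimum, for a small constant $\kappa$. By Cauchy's estimate on $|z|=r$, the Taylor coefficients of $\chi_i(\delta e^z)$ satisfy $|a_j|\le C\delta e^rr^{-j}$. Truncating at degree $k$ gives an error on $K$ of at most $C\delta e^rr^{-k}\le C\kappa n^{-1/2}$. The retained terms have penalty at most

$$C\delta e^r\sum_{j\le k}(\rho_k/r)^j\le 2C\delta e^r\max\{1,(2\rho_k/r)^k\}\le 2C\kappa .$$

For small $\kappa$, the truncated twin has penalties at most $2$, and its exposure log-odds has slope at least $1/2$ at the origin. It thus lies in $\mathcal P$, and (4) applies.

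If $\rho$ is bounded, take $r=2\sup_j\rho_j$ and $\delta=\kappa e^{-r}$. The same estimate shows that the untruncated twin lies in $\mathcal P$. ∎

### 4.3 Stable identification

For entire functions $P,Q$ of one variable, define

$$u=P',\qquad v=Q',\qquad w=u-v,\qquad W=uvw-(u'v-uv').$$

The Wronskian of $1,e^{-P},e^{-Q}$ is $We^{-P-Q}$. With $h=w/v$, so that $1+h=u/v$, differentiation gives

$$u-\frac{h'}h=\frac W{vw},\qquad w-\frac{h'}{1+h}=\frac W{uv}\tag{5}$$

wherever $uvw\neq0$. If $Q=T_\delta(P)$ on an interval, then $v=u/(1+\delta e^P)$, $h=\delta e^P$ and $W=0$ there.

The advantage of $W$ is that it contains no exponentials. It grows only polynomially with the derivatives of $P$ and $Q$, so if it is small on an interval, it stays small far into the complex plane.

**Proposition 3.** *Let $r\ge1$ and $R\ge22r$. Suppose $M\ge1$ bounds $|u|,|v|,|w|,|u'|,|v'|$ on $|z|\le R$, that $|W|\le\epsilon$ on $[0,1]$ for some $0<\epsilon\le1$, and that $\mu=|(uvw)(0)|>0$. Define*

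$$\theta=1-\frac{\log(11r)}{\log R},\qquad S=\Big(\frac{M^3}\mu\Big)^{1+16/\log(R/r)},\qquad \xi=40\,rMS\epsilon^\theta .$$

*(a) If $\xi\le1$, then $|P(z)-P(0)|\le4\log S+4$ for $|z|\le r/2$.*

*(b) If $32S^2\xi\le1$, then $r|u(0)|\le2\,|\log|w(0)/v(0)||+11$.*

*Proof.* Two standard arguments, written out in Appendix A, give

$$|W|\le3M^3\epsilon^\theta\quad\text{on }|z|\le2r,\tag{6}$$

$$|uvw|\ge M^3/S\quad\text{on some circle }|z|=r'\in[r,2r].\tag{7}$$

On this circle, and also at $0$, each of $|u|,|v|,|w|$ lies in $[M/S,M]$. Both right sides in (5) are therefore at most $3MS\epsilon^\theta$ in modulus on the circle. Integrate (5) along arcs from a fixed point of the circle. The arcs have length at most $4\pi r$, so there are constants $a,b\ne0$ such that

$$ae^P=he^{\alpha_1},\qquad be^{P-Q}=(1+h)e^{\alpha_2},\qquad|\alpha_1|,|\alpha_2|\le\xi\tag{8}$$

at every point of the circle.

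(a) Since $1/S\le|h|\le S$, equation (8) shows that $\operatorname{Re}P$ has oscillation at most $2\log S+2$ on the circle. By the maximum principle, the same holds in the disc. The Borel–Carathéodory inequality gives the claim.

(b) Define the entire functions $H=ae^P$ and $F=(1+H)e^{Q-P}/b$. On the circle, (8) gives

$$F=\Big(1+\frac wu(e^{\alpha_1}-1)\Big)e^{-\alpha_2},\qquad\text{so}\qquad|F-1|\le 2\xi+2eS\xi\le8S\xi\le\frac1{4S}.$$

The last bound extends to the disc by the maximum principle. Thus $F$ has no zeros there, so $H$ omits $-1$ as well as $0$.

It remains to locate $H(0)$. Cauchy's estimate shows that $\beta=F'(0)/F(0)$ satisfies $|\beta|\le1/(3S)$. From $F'/F=uH/(1+H)-w$ we get, at the origin,

$$\frac{uH}{1+H}=w+\beta,\qquad \frac u{1+H}=v-\beta,\qquad\text{and so}\qquad H(0)=\frac{w(0)+\beta}{v(0)-\beta}.$$

Since $|v(0)|,|w(0)|\ge1/S$, the modulus of $H(0)$ is within a factor of two of $|w(0)/v(0)|$. Now apply (2), using $H'/H=u$. ∎

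Intuitively, an error of $\delta$ in the underreporting rate forces $e^P$ to avoid a value of size $1/\delta$. A log-odds with a fixed nonzero slope at the origin can do so only on a disc of radius $O(\log(1/\delta))$. The rates below come from comparing this radius with the radius to which the data can be extrapolated.

## 5. Estimation rates

We first turn Proposition 3 into two error bounds for the full likelihood estimator, and then apply them to each class.

### 5.1 The full likelihood estimator

Let $\Delta=|\hat\tau-\tau|$ and $L=\log(1/\Delta)$. The following lemma reduces the problem to one variable. It is proved in Appendix B.

**Lemma 1.** *Let $\mathcal F$ be $\mathcal F_\rho$ with $\rho_j\to\infty$, or $\mathcal D_k$ with $k\le\ell$, or $\mathcal G$. There is a constant $C_0$ such that, with $\epsilon=\ell^{C_0}n^{-1/2}$, the following hold with probability at least $1-1/n$ for all large $n$, uniformly over $\mathcal P$.*

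*(i) $|\widehat{RD}-RD|\le C\Delta+\epsilon$.*

*(ii) If $\Delta\ge\epsilon$, there is a line $z\mapsto x^0\pm ze_i$ that maps $[0,1]$ into $K$ and on which the restrictions $P,Q$ of $f,\hat f$, in some order, satisfy*

$$\sup_{[0,1]}|W|\le\epsilon,\qquad|u(0)|\ge s,\qquad\mu\ge c\Delta,\qquad c\Delta\le|w(0)/v(0)|\le C .$$

We also need the growth of each class along such lines. Members of $\mathcal F_\rho$ are bounded by $B\sup_j((R+2)/\rho_j)^j$ on the polydisc of radius $R+2$, which is finite when $\rho_j\to\infty$. Using $(y/j)^j\le e^y$, the growth bounds in Sections 2.2 and 3, and Cauchy's estimates, we can take, for $R\ge22$,

$$\log M\le\begin{cases}CR^{1/\gamma}&\text{for }\mathcal F_\rho\text{ with }\rho_j\asymp j^\gamma,\\ Ck\log R&\text{for }\mathcal D_k,\\ CR^2&\text{for }\mathcal G.\end{cases}\tag{9}$$

We now work on the event in Lemma 1. Its complement contributes $O(1/n)$ to the risk. By (i), it suffices to bound $L$ from below. If $\Delta<\epsilon$, then $L\ge\ell/2-O(\log\ell)$ and both (10) and (12) below are immediate. So assume $\Delta\ge\epsilon$, which implies $L\le\ell/2$.

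**First bound:** Since $R\ge22r$, we have $\log S\le7(3\log M+L+C)$. If the hypothesis of Proposition 3(b) fails, taking logarithms gives $\theta\ell\le C(L+\log(Mr)+1)$. If it holds, then $sr\le2L+C$. Hence, for all $r\ge1$ and $R\ge22r$,

$$L\ge\min\{c\,\theta\ell-C\log(Mr),\ sr/2\}-C.\tag{10}$$

**Second bound:** Suppose $r\le\ell^2$, $\log(R/r)\ge c\log\ell$ and $\log M=o(\ell)$. Then, for large $n$,

$$\log S\le L+O(\log M+N)\le\ell .$$

If $\xi\le1$, Proposition 3(a) gives

$$|P(z)-P(0)|\le5\ell\qquad\text{for }|z|\le r/2.\tag{11}$$

Whenever $r$ is large enough that (11) contradicts $|u(0)|\ge s$, we must have $\xi>1$. Taking logarithms then gives

$$L\ge\theta\ell/2-O(\log M+N).\tag{12}$$

The choice $r=11\ell/s$ always works, because (11) implies $|u(0)|\le10\ell/r$.

### 5.2 Penalized expansions

**Theorem 1.** *In the model of Section 3, let $\mathcal F=\mathcal F_\rho$.*

*(a) If $\rho$ is bounded, neither target is identifiable. If $\rho_j\to\infty$, then $\mathcal R_n\to0$ and $\sqrt n\,\mathcal R_n\to\infty$.*

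*(b) If $\rho_j\asymp j^\gamma$ with $0<\gamma\le1$, then $\mathcal R_n=\exp\{-\Theta((\log n/\log\log n)^\gamma)\}$.*

*(c) If $\rho_j\asymp j^\gamma$ with $\gamma>1$, then $\mathcal R_n=n^{-(1-1/\gamma)/2+o(1)}$.*

*Proof.* (a) The first claim is part of Proposition 2. Suppose $\rho_j\to\infty$. Fix $r$ and put $R=22r$. Then $M$ and $\theta>0$ do not depend on $n$, so (10) gives $L\ge sr/2-C$ for large $n$. Since $r$ is arbitrary, $\mathcal R_n\to0$. Next, Proposition 2 with $r=2$ and fixed $k$ gives $\liminf\sqrt n\,\mathcal R_n\ge c2^k-1$, and $k$ is arbitrary.

(b) For the lower bound, apply Proposition 2 with $k=\lceil N/\gamma\rceil$ and $r=2\rho_k\asymp N^\gamma$. Then $r^k=n^{1+o(1)}$, so the minimum equals one. The term $n^{-1/2}$ is negligible because $r=o(\ell)$. Hence $\mathcal R_n\ge e^{-CN^\gamma}$.

For the upper bound, take $R=(\lambda N)^\gamma$ and $r=R/22$, with a constant $\lambda\in(0,1)$. Then $\theta=\log2/\log R$, so $\theta\ell\ge N\log2$. By (9), $\log(Mr)\le C\lambda N$ for large $n$, with $C$ independent of $\lambda$. For small enough $\lambda$, (10) gives $L\ge cN^\gamma$.

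(c) For the lower bound, take $k=r=\lceil N/(2\gamma)\rceil$. Then

$$e^r=n^{o(1)},\qquad r^k=n^{1/(2\gamma)+o(1)},\qquad(2\rho_k)^k=n^{1/2+o(1)},$$

and Proposition 2 gives the claim.

For the upper bound, take $r=11\ell/s$ and $R=N^\gamma$. Then $\log(R/r)=(\gamma-1+o(1))\log\ell$, $\log M=O(N)$ and $\theta\to1-1/\gamma$. Now apply (12). ∎

The hard instances are small perturbations of the ordinary linear logistic model $f_0(x)=x_1$. The rates also do not depend on our use of an $\ell_1$ norm.

**Corollary 1.** *Parts (b) and (c) also hold for the ridge ball $\sum_\nu\rho_{|\nu|}^{2|\nu|}\phi_\nu^2\le B^2$. For the ball of radius $B$ in the RKHS of $e^{x\cdot x'}$,*

$$\mathcal R_n=\exp\Big\{-\Theta\big(\sqrt{\log n/\log\log n}\,\big)\Big\}.$$

*Proof.* The ridge ball contains $\mathcal F_\rho$. By Cauchy–Schwarz, it is contained in the penalized class with sequence $\max(1,\rho_j/2)$ and a larger radius. The RKHS has squared norm $\sum_\nu\nu!\,\phi_\nu^2$, and $(|\nu|/(ed))^{|\nu|}\le\nu!\le|\nu|^{|\nu|}$. Its ball therefore lies between two penalized classes with $\gamma=1/2$. ∎

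### 5.3 Expansions of growing degree

An analyst may prefer to limit the degree and let that limit grow with the sample size.

**Theorem 2.** *In the model of Section 3, let $\mathcal F=\mathcal D_{k_n}$ with $k_n\ge1$.*

*(a) $\mathcal R_n\to0$ if and only if $k_n=o(\log n)$.*

*(b) $\mathcal R_n\le n^{-1/2+o(1)}$ if and only if $k_n=o(\log n/\log\log n)$.*

*Proof.* Proposition 2 applies with $\rho\equiv1$ and any $k\le k_n$.

(a) Suppose $k_n\ge a\ell$ along a subsequence, for some $a>0$. With $k=k_n$ and $r=\max(2,e^{1/(2a)})$, Proposition 2 bounds $\mathcal R_n$ away from zero along that subsequence.

Conversely, suppose $k_n=o(\ell)$. For fixed $r$ and $R=22r$, (9) gives $\log M=o(\ell)$. By (10), $L\ge sr/2-C$ for large $n$, and $r$ is arbitrary.

(b) Suppose $k_n\ge aN$ along a subsequence, with $0<a<1/2$. Taking $k=r=\lfloor aN\rfloor$ gives $\mathcal R_n\ge n^{-1/2+a+o(1)}$ along it.

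Conversely, suppose $k_n=o(N)$. Take $r=11\ell/s$ and $\log R=\sqrt{N/k_n}\,\log\ell$. Then $\theta\to1$ and $\log M\le C\ell\sqrt{k_n/N}=o(\ell)$, so (12) gives $L\ge(1/2-o(1))\ell$. ∎

The lower bounds use only polynomials with $\sum_\nu|\phi_\nu|\le2$. Adding the lasso constraint $\sum_\nu|\phi_\nu|\le B$ therefore moves neither threshold.

### 5.4 The Gaussian kernel

The Gaussian kernel class has the same order of growth in $\mathbb C^d$ as the class for $e^{x\cdot x'}$, but its members are also bounded on all of $\mathbb R^d$. This removes most of the loss in Corollary 1. What remains is still larger than every power of $\log n$.

**Theorem 3.** *In the model of Section 3, let $\mathcal F=\mathcal G$, with $B$ larger than a constant depending only on $d$. Then*

$$\mathcal R_n=n^{-1/2+(1+o(1))\log\log\log n/\log\log n}.$$

*Proof.* For the upper bound, take $R=\sqrt N$ and $r=22B\log(5\ell)/s$. Suppose (11) holds. On the real line we also have $|P-P(0)|\le2B$. In either half of the disc $|z|\le r/2$, the harmonic measure of the semicircle at $z$ is

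$$\frac2\pi\Big|\arg\frac{r+2z}{r-2z}\Big|\le\frac{4|z|}r .$$

Since $\log|P-P(0)|$ is subharmonic, $|P(z)-P(0)|\le2B(5\ell)^{4|z|/r}$. Cauchy's estimate on $|z|=r/(4\log(5\ell))$ gives $|u(0)|\le8eB\log(5\ell)/r<s$, a contradiction. So (12) holds, with $\log M=O(N)$ and

$$\theta=1-(2+o(1))\frac{\log\log\ell}{\log\ell}.$$

The term $O(N)$ in (12) is of lower order than $(1-\theta)\ell$, which proves the upper bound.

For the lower bound, use the twin of Section 4.2 with $f_0(x)=4\prod_i\sin(x_i)/x_i$. Its Fourier transform is bounded and compactly supported, so it has finite Gaussian RKHS norm. Let $B$ exceed this norm by at least two. Also $|\partial_1f_0(e_1)|>1$. Set

$$r=\frac{\log\ell}{2d},\qquad k=\lfloor N\rfloor,\qquad\delta=e^{-6\sqrt\ell}\,r^kn^{-1/2}=n^{-1/2+(1+o(1))\log\log\ell/\log\ell}.$$

On the polydisc of radius $r$ we have $|f_0|\le4e^{dr}=4\sqrt\ell$. For large $n$, the functions $e^{\sum_jz_j^2/2}\chi_i(\delta e^{f_0(z)})$ are thus holomorphic and bounded by $\delta e^{5\sqrt\ell}$ there. Their Taylor coefficients satisfy

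$$|a_\nu|\le e^{-\sqrt\ell}\,n^{-1/2}\,r^{k-|\nu|}.$$

Truncate at total degree $k$ and multiply by $e^{-|x|^2/2}$. The error on $K$ is at most $C(k+1)^de^{-\sqrt\ell}n^{-1/2}=o(n^{-1/2})$. Because $r\le\sqrt k$ and $k^k\le n$, the RKHS norm of the result is at most

$$\sum_{|\nu|\le k}\sqrt{\nu!}\,|a_\nu|\le(k+1)^de^{-\sqrt\ell}n^{-1/2}k^{k/2}=o(1).$$

Its gradient on $K$ is then $o(1)$ as well. The approximate twin lies in $\mathcal P$, and (4) completes the proof. ∎

## 6. Related work

Three lines of work are relevant.

The first identifies a scale factor from the shape of a parametric curve. Lele and Keim (2006) gave such a condition for resource selection models, and Adams et al. (2019) developed it for an underreported exposure. Hastie and Fithian (2013) and Knape and Korner-Nievergelt (2015) showed that this kind of identification is fragile, because a rescaled logistic curve can closely resemble an unscaled one. Our twin construction builds on their observation. Sólymos and Lele (2016) responded that polynomial log-odds form a flexible identified class, and remarked that it is unclear how to choose a penalty. Later work gives identifiability conditions for linear log-odds with misclassified outcomes (Duan et al., 2021) and with zero inflation (Tomo et al., 2026). We know of no earlier minimax rates in this setting for penalized expansions or for growing degree.

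The second is mixture proportion estimation. There, the functional form is replaced by an irreducibility condition, which in our notation says that $\sigma(f)$ has essential supremum one. Under this condition alone, convergence can be arbitrarily slow (Blanchard et al., 2010). Stronger anchor or separability conditions give essentially parametric rates (Scott, 2015; Ramaswamy et al., 2016). A recent Gaussian process model for one-sided label noise also appeals to an anchor condition (Bourazas et al., 2026). These conditions fail at every point of our model, since $\sigma(f)\le\sigma(B)<1$.

The third supplies our techniques. Extrapolation from noisy data by the two-constants theorem is classical; see Demanet and Townsend (2019) and Trefethen (2020). The use of Wronskians in theorems of Picard type goes back to Borel and to Cartan (1933). Inequality (7) is a variant of the standard minimum modulus theorem (Levin, 1996), and the likelihood argument in Lemma 1 is a simple case of that of Wong and Shen (1995). The new step is Proposition 3, which passes from an approximate relation on a real interval to an exactly omitted value on a large disc, with losses small enough to give the exact exponent in Theorem 1(c).

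## 7. Discussion

Identification from a single report extends from linear log-odds to all nonconstant entire log-odds, but the attainable accuracy varies widely over this range. In our model, a fixed coefficient constraint on an unlimited expansion gives uniform consistency exactly when its weights grow faster than geometrically. Among weights $j^{\gamma j}$, a polynomial rate requires $\gamma>1$. No choice of weights recovers the parametric rate.

Two points bear on the interpretation of these results. First, they are worst-case, asymptotic statements in fixed dimension. The estimator uses the class and the constants $B,s,\bar\tau$, and we make no claim about the cost of computing it. The lower bounds for $RD$ use an outcome model with separate log-odds in the two exposure groups, and an additive outcome model may carry more information. The lower bounds for $\tau$ do not need this freedom, since one can set $g_0=g_1=0$ in both twins.

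Second, the fast rates come from assumptions about the log-odds far outside the range of the data. The twin in Section 4.2 has exactly the same observed law as the original model, so no test of fit can exclude it. The choice of basis and penalty is therefore an identifying assumption. This supports the advice of Adams et al. to report full likelihood estimates together with a sensitivity analysis.

Several questions remain. Our proofs use the logit link, and the corresponding rates for the probit and complementary log-log links may differ. It would also be useful to allow unbounded covariates, and to determine the constant in the exponent of Theorem 1(b).

## A. Proof of inequalities (6) and (7)

*Proof of (6).* Put $y=2z-1$ and $\Phi(z)=|y+\sqrt{y^2-1}|$, choosing the branch with $\Phi\ge1$. Then $\log\Phi$ is continuous, harmonic off $[0,1]$, and zero on $[0,1]$. Also $|y|\le\Phi\le2|y|+1$. Hence $\Phi\ge R$ on $|z|=R$, and $\Phi\le11r$ on $|z|\le2r$. Since $|W|\le3M^3$ on $|z|\le R$, the subharmonic function

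$$\log\frac{|W|}{3M^3}-\Big(1-\frac{\log\Phi}{\log R}\Big)\log\epsilon$$

is nonpositive on both boundary components of $\{|z|<R\}\setminus[0,1]$. The maximum principle gives (6). ∎

*Proof of (7).* Put $\Lambda=\log(M^3/\mu)$ and $R_1=\sqrt{rR}$. Let $z_1,\dots,z_J$ be the zeros of $uvw$ in $|z|<R_1$, with multiplicity. Jensen's formula on $|z|\le R$ gives $J\le2\Lambda/\log(R/r)$. Write

$$uvw=\mathcal B\,G,\qquad\mathcal B(z)=\prod_{j}\frac{R_1(z_j-z)}{R_1^2-\bar z_jz}.$$

On $|z|<R_1$, the function $U=\log(M^3/|G|)$ is harmonic and nonnegative, and $U(0)\le\Lambda$. For $|z|\le2r\le R_1/2$, Harnack's inequality gives

$$U(z)-U(0)\le\frac{4|z|}{R_1}\Lambda\le8\sqrt{r/R}\;\Lambda\le\frac{8\Lambda}{\log(R/r)}.$$

On a circle $|z|=t\in[r,2r]$,

$$\log|\mathcal B(z)/\mathcal B(0)|\ge\sum_j\log\Big(\tfrac12\big|1-t/|z_j|\big|\Big).$$

Average each summand over $t\in[r,2r]$. If $|z_j|\ge4r$, the average is at least $-\log4$. Otherwise it is at least

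$$\frac1r\int_{-r/2}^{r/2}\log\frac{|x|}{8r}\,dx=-1-\log16>-4.$$

So for some $t=r'$ the sum is at least $-4J\ge-8\Lambda/\log(R/r)$. On that circle, $|uvw|\ge\mu\,e^{-16\Lambda/\log(R/r)}=M^3/S$. ∎

## B. Proof of Lemma 1

**Polynomial approximation:** Every member of $\mathcal F$ is bounded by $B$ on $K$ and lies within $1/n$, in $C^2(K)$, of a polynomial of degree $O(\ell)$. This is trivial for $\mathcal D_k$ with $k\le\ell$. The other classes are uniformly bounded on the polydisc of radius two, so Taylor truncation suffices. By the polynomial inequality of Section 2.2, all members have $C^2(K)$ norm at most $\ell^C$.

**Likelihood:** These polynomials form a space of dimension $O(\ell^d)$. Hence $\mathcal P$ has a subset with log-cardinality $O(\ell^{d+1})$ that approximates every parameter to within $O(1/n)$ in supremum norm. The cell probabilities are bounded below and are Lipschitz in the parameters. So the net point nearest the estimator has log-likelihood at least that of the truth minus $C$.

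Consider a fixed net point at Hellinger distance $d_H$ from the truth. Markov's inequality for the square root of the likelihood ratio shows that its log-likelihood is this large with probability at most $Ce^{-nd_H^2/2}$. By a union bound, with probability at least $1-1/(2n)$, the fitted law is within Hellinger distance $C\ell^{(d+1)/2}n^{-1/2}$ of the truth. The $L^2$ errors of $\hat q,\hat m_1,\hat m$ are then of the same order.

The denominator in (3) is at least $\sigma(-B)$. So the population risk difference of the fitted model is within $C\Delta+\ell^Cn^{-1/2}$ of $RD$. By Hoeffding's inequality over the same net, using the sample mean adds at most $\ell^Cn^{-1/2}$, with probability at least $1-1/(2n)$. This proves (i).

**Derivatives:** Label the true and fitted pairs $(\tau_1,f_1)$ and $(\tau_2,f_2)$ in the order that makes $\tau_1\ge\tau_2$. Define $\delta$ by $1-\delta=(1-\tau_1)/(1-\tau_2)$, so that $\delta\asymp\Delta$ and $\delta\le\bar\tau$. Put $D=f_2-T_\delta(f_1)$. The logit is Lipschitz on compact subsets of $(0,1)$, and the covariate density is bounded below. The bound on $\hat q-q$ therefore gives $\|D\|_{L^2(K)}\le\ell^Cn^{-1/2}$.

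The function $T_\delta$ is holomorphic and bounded on $\{|\operatorname{Re}t|\le B+2,\ |\operatorname{Im}t|\le1\}$, uniformly in $\delta\in[0,\bar\tau]$. It is thus within $1/n$, in $C^2[-B-1,B+1]$, of a polynomial of degree $O(\ell)$. Composing the approximations and using the chain rule shows that $D$ is within $\ell^C/n$, in $C^2(K)$, of a polynomial of degree $O(\ell^2)$. The Markov and Nikolskii inequalities give

$$\|D\|_{C^2(K)}\le\epsilon_0:=\ell^{C}n^{-1/2}.$$

**Restriction to a line:** Choose $x^0\in K$ and $i$ with $|\partial_if_1(x^0)|\ge s$. Choose the sign so that $x^0\pm ze_i\in K$ for $z\in[0,1]$. Let $P,Q$ be the restrictions of $f_1,f_2$ to this line.

The expression $W$ vanishes when $Q$ is replaced by $T_\delta(P)$. It is a polynomial in derivatives that are at most $\ell^C$ on $[0,1]$. Hence $|W|\le\ell^C\epsilon_0$ there. At the origin, with $t_0=\delta e^{P(0)}\asymp\Delta$,

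$$v(0)=\frac{u(0)}{1+t_0}+O(\epsilon_0),\qquad w(0)=\frac{u(0)\,t_0}{1+t_0}+O(\epsilon_0).$$

Choose $C_0$ so that $\epsilon$ exceeds the bound on $W$ and $\epsilon/\epsilon_0\to\infty$. If $\Delta\ge\epsilon$, then $|v(0)|\asymp|u(0)|$ and $|w(0)|\asymp\Delta|u(0)|$. Since $|u(0)|\ge s$, this proves (ii). ∎
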